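# A Short Proof of the General Lower Bound for Succinct Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Honorio [9] gave one minimax regret lower bound that covers linear bandits with entry-sparse, group-sparse and low-rank parameters. We give a short, self-contained proof of their theorem. We attach a random sign to each hidden component of the parameter, and the argument then reduces to one identity for the sub-optimality gap and the inequality $e^x\ge 1+x$. It needs no testing lemma, no KL-divergence and no separate treatment of data regimes. Under the same assumptions, the resulting bound has a larger constant, depends better on the cost of exploration, and holds at every horizon.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly picks an action and observes a noisy inner product between that action and an unknown parameter. If the parameter is succinct, such as a sparse vector or a low-rank matrix, well-spread actions can reveal it quickly. Those actions may earn little reward, however. The agent must then pay for information or act without it, and this can force regret of order $n^{2/3}$ over $n$ rounds.

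Theorem 3.8 of [9] quantifies this conflict in a general inner product space. Its lower bound on the regret is $cT$, where

$$
c:=\frac{\min(C_0,e^{-4}/8)}{3},\qquad T:=\min\left(s^{2/3}n^{2/3}q^{1/3},\ s\sqrt{pn}\right). \tag{1}
$$

Here $s$ is the level of succinctness and $C_0$ is the cost of an informative action. The numbers $1/q$ and $1/p$ bound the information carried by costly and by cheap actions, respectively. Step 5 of the proof in [9] requires $T\le C_0n/3$. The printed statement omits this requirement, and it is false without some restriction on $n$ (see the end of Section 3.2).

We prove, for every $n\ge1$, the lower bound

$$
\frac1{10}\min\left(n,\ C_0^{1/3}s^{2/3}n^{2/3}q^{1/3},\ s\sqrt{pn}\right).
$$

This is at least $17\,cT$ throughout the range $T\le C_0n/3$.

Table 1: The two proofs of the general lower bound.

| | Proof in [9] | This paper |
|---|---|---|
| Hard parameters | Reference units of weight $\varepsilon$, optional units of weight $2\varepsilon$ | Signed units of weight $\varepsilon$ |
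| Regret accounting | Case analysis and a threshold event per group | One identity |
| Indistinguishability | Bretagnolle–Huber inequality, KL decomposition, Jensen's inequality | Gaussian density ratio and $e^x\ge1+x$ |
| Choice of $\varepsilon$ | Two regimes | One formula |
| Horizons | $T\le C_0n/3$ | All |

**Related Work.** The closest work is [9], whose model and assumptions we adopt. We know of no other proof of its general theorem. The idea of joining costly informative actions with cheap sparse ones, and of bounding the number of costly plays by the regret, is due to Hao, Lattimore and Wang [4]. Their cheap actions also carry signs. They obtained the rate $s^{1/3}n^{2/3}$ for sparse vectors. Jang, Zhang and Jun [5] raised it to $s^{2/3}n^{2/3}$ by symmetrizing the algorithm, and later adapted the construction of [4] to low-rank matrices [6].

Our averaging scheme is classical. Treating independent random signs one at a time is Assouad's method [1]; see [7, Chapter 24] for bandit versions. Auer et al. [3] compare a bandit with the one in which the hidden advantage is erased. Audibert, Bubeck and Lugosi [2] do this for one of several parallel tasks at a time, and [8] is a recent use of the same device. These three works make the comparison through the KL-divergence. We instead linearize the likelihood ratio and let the random sign cancel the odd terms.

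**Contributions.** First, in Section 3.2, we give the short proof, which relies only on the elementary facts proved in Sections 2.2 and 3.1. Second, we deduce the bound (1) and show why the horizon must limit it. Third, in Section 4, we recover the rates of the three applications in [9] from a single family of informative actions.

## 2 Preliminaries

This section fixes the bandit model and records the two properties of Gaussian noise that we use.

### 2.1 Problem setting

**Stochastic Linear Bandit.** Let $\mathbb V$ be a real inner product space, $\mathcal A\subseteq\mathbb V$ an action set, and $\theta\in\mathbb V$ a parameter. In round $t$, a policy $\pi$ draws $A_t\in\mathcal A$ as a randomized function of the past. It then observes $y_t=\langle A_t,\theta\rangle+\eta_t$, where $\eta_t$ is a fresh standard Gaussian variable. Its regret is

$$
R_n^\pi(\mathcal A,\theta):=\mathbb E_\theta\left[\sum_{t=1}^n\max_{X\in\mathcal A}\langle X-A_t,\theta\rangle\right].
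$$

**Notation.** For a fixed policy, $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to the law of the trajectory $(A_t,y_t)_{t=1}^n$. We write $[m]:=\{1,\dots,m\}$.

### 2.2 Techniques for lower bound construction

**Gaussian Density Ratio.** Take $\theta,\delta\in\mathbb V$ with $\langle\cdot,\delta\rangle$ bounded on $\mathcal A$. Define the following functions of the trajectory:

$$
\eta_t:=y_t-\langle A_t,\theta\rangle,\qquad M:=\sum_{t=1}^n\langle A_t,\delta\rangle\,\eta_t,\qquad W:=\sum_{t=1}^n\langle A_t,\delta\rangle^2 .
$$

Then

$$
\frac{d\mathbb P_{\theta+\delta}}{d\mathbb P_\theta}=e^{M-W/2},\qquad \mathbb E_\theta[M^2]=\mathbb E_\theta[W]. \tag{2}
$$

For the first identity, the policy is the same under both laws, so round $t$ contributes only the ratio of reward densities, $\exp\left(\frac12\eta_t^2-\frac12(\eta_t-\langle A_t,\delta\rangle)^2\right)$. For the second, expand $M^2$. Under $\mathbb P_\theta$, each $\eta_t$ has mean $0$ and variance $1$ given $A_t$ and the past, so the cross terms vanish and the squares give $\mathbb E_\theta[W]$.

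## 3 Main results

We first recall the succinctness model of [9], and then state and prove the lower bound.

### 3.1 Succinctness model

Fix a non-empty set $\mathcal U\subseteq\mathbb V$ of unit vectors with $\mathcal U=-\mathcal U$. Its members are called *succinct units*.

**Definition 3.1 (support, succinctness).** An indexed family $\{E_j\}_{j=1}^s\subseteq\mathcal U$ is a *support* if $\sup_{E\in\mathcal U}\sum_{j=1}^s|\langle E,E_j\rangle|=1$. Any linear combination of such a family is called *$s$-succinct*. Zero coefficients are allowed.

**Definition 3.2 (sizes of actions and parameters).** Let $Q(X):=\sup_{E\in\mathcal U}\langle X,E\rangle$ and $R(\theta):=\sup_{Q(X)\le1}\langle X,\theta\rangle$.

**Lemma 3.1.** *Let $\{E_j\}$ be a support.*

*(a) Its members are mutually orthogonal.*

*(b) If all $|a_j|\le1$, then $Q(\sum_ja_jE_j)\le1$.*

*(c) If $Q(X)\le1$, then $|\langle X,E\rangle|\le1$ for every $E\in\mathcal U$.*

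*Proof.* For (a), take $E=E_l$ in Definition 3.1. The term $j=l$ already equals $1$, so the others vanish. For (b), note that $\langle\sum_ja_jE_j,E\rangle\le\sum_j|\langle E_j,E\rangle|\le1$ for every $E\in\mathcal U$. Part (c) holds because $\pm E\in\mathcal U$. $\square$

### 3.2 General minimax lower bound

The following is Assumption 3.7 of [9], together with the boundedness conditions of Theorem 3.8 there.

**Assumption 3.2.** *Let $k\ge1$ and $s\ge3k+3$ be integers, and let $C_0>0$ and $p,q\ge1$.*

1. *A parameter $\theta_0$ with $R(\theta_0)\le1$ is a linear combination of a support $\{E'_1,\dots,E'_k\}$. Every $X$ in a non-empty set $\mathcal H\subseteq\mathbb V$ satisfies $Q(X)\le1$ and $\langle X,\theta_0\rangle\le-C_0$.*
2. *The groups $\mathcal G_1,\dots,\mathcal G_{s-k}\subseteq\mathcal U$ are finite and non-empty. Every choice of one unit per group, together with $E'_1,\dots,E'_k$, is a support of size $s$.*
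3. *For each $i$, the function $\Phi_i(X):=|\mathcal G_i|^{-1}\sum_{E\in\mathcal G_i}\langle X,E\rangle^2$ is at most $1/q$ on $\mathcal H$ and at most $1/p$ on $\mathcal G_i$.*

**Theorem 3.3.** *Under Assumption 3.2, there is an action set $\mathcal A\supseteq\mathcal H$, with $Q\le1$ on $\mathcal A$, that has the following property. For every $n\ge1$ and every policy $\pi$, some $s$-succinct $\theta$ with $R(\theta)\le1$ satisfies*

$$
R_n^\pi(\mathcal A,\theta)\ge\frac B{10},\qquad\text{where } B:=\min\left(n,\ (C_0\,q\,s^2n^2)^{1/3},\ s\sqrt{pn}\right).
$$

*Proof.* Put $m:=s-k\ge2s/3$ and $\varepsilon:=B/(2sn)$.

**Step 1: Actions and parameters.** Let

$$
\mathcal S:=\big\{V=V_1+\dots+V_m \;\big|\; V_i\in\mathcal G_i\cup(-\mathcal G_i)\cup\{0\}\big\},\qquad \mathcal A:=\mathcal H\cup\mathcal S,
$$

and set $\theta_V:=\frac12\theta_0+\varepsilon V$ for $V\in\mathcal S$. Each $\theta_V$ is $s$-succinct. By Lemma 3.1, different groups are orthogonal to each other and to $\theta_0$, we have $Q\le1$ on $\mathcal A$, and $R(\theta_V)\le\frac12+m\varepsilon\le1$. It therefore suffices to show that

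$$
\rho:=\max_{V\in\mathcal S}R_n^\pi(\mathcal A,\theta_V)\ge B/10 .
$$

**Step 2: The gap identity.** For $V\in\mathcal S$ and $X\in\mathcal A$, orthogonality gives

$$
\langle V-X,\theta_V\rangle=-\tfrac12\langle X,\theta_0\rangle+\varepsilon\sum_{i:\,V_i\ne0}\big(1-\langle X,V_i\rangle\big).
$$

Every term on the right is non-negative, so $V$ is an optimal action. The first term is at least $C_0/2$ when $X\in\mathcal H$. Let $N$ count the rounds with $A_t\in\mathcal H$, and let $Z_i:=\frac1n\sum_{t=1}^n\langle A_t,V_i\rangle\in[-1,1]$. Summing the identity over the rounds gives, for every $V\in\mathcal S$,

$$
\rho\ge\frac{C_0}2\,\mathbb E_{\theta_V}[N]\qquad\text{and}\qquad\rho\ge n\varepsilon\sum_{i:\,V_i\ne0}\mathbb E_{\theta_V}[1-Z_i]. \tag{3}
$$

**Step 3: Erasing one component.** Draw $V_1,\dots,V_m$ independently, with $V_i$ a uniform element of $\mathcal G_i$ times an independent uniform sign. Let $\mathbb E$ average over $V$ and a run of $\pi$ on $\theta_V$. Fix $i$, and let $\mathbb E_i$ average over $V$ and a run of $\pi$ on $\theta_{V-V_i}$. Define $\eta_t$, $M$ and $W$ as in Section 2.2, with $\theta=\theta_{V-V_i}$ and $\delta=\varepsilon V_i$.

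Under $\mathbb E_i$, the run does not involve $V_i$, so $V_i$ is independent of $(A_t,\eta_t)_{t=1}^n$. The variables $Z_i$, $M$ and $Z_iW$ are odd in $V_i$, and hence have mean zero. Apply (2) for each value of $V$, and use $1-Z_i\ge0$ and $e^x\ge1+x$:

$$
\begin{aligned}
\mathbb E[1-Z_i]&=\mathbb E_i\big[(1-Z_i)\,e^{M-W/2}\big]\\
&\ge\mathbb E_i\big[(1-Z_i)(1+M-W/2)\big]\\
&=1-\mathbb E_i[Z_iM]-\tfrac12\mathbb E_i[W]\\
&\ge\tfrac34-\tfrac32\,\mathbb E_i[W].
\end{aligned}\tag{4}
$$

The last line uses $Z_iM\le|M|\le\frac14+M^2$ and $\mathbb E_i[M^2]=\mathbb E_i[W]$.

**Step 4: Trading information against regret.** We have $\Phi_i\le1/p$ on $\mathcal S$, since only the $i$-th component of an action contributes to $\Phi_i$. Because $V-V_i\in\mathcal S$, the first bound in (3) gives $\mathbb E_i[N]\le2\rho/C_0$. Averaging over the independent $V_i$, we get

$$
\mathbb E_i[W]=\varepsilon^2\,\mathbb E_i\left[\sum_{t=1}^n\Phi_i(A_t)\right]\le\varepsilon^2\left(\frac np+\frac{2\rho}{C_0q}\right)\le\frac14+\frac\rho{2B},
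$$

where the last step uses $B^2\le s^2pn$ and $B^3\le C_0qs^2n^2$.

Suppose that $\rho<B/10$. Then $\mathbb E_i[W]\le3/10$, and (4) gives $\mathbb E[1-Z_i]\ge3/10$ for every $i$. All components of the random $V$ are non-zero, so averaging the second bound in (3) yields

$$
\rho\ge\frac3{10}\,nm\varepsilon=\frac{3m}{20s}\,B\ge\frac B{10},
$$

a contradiction. $\square$

The bound of [9] now follows by comparing constants.

**Corollary 3.4.** *With $c$ and $T$ as in (1), the parameter in Theorem 3.3 satisfies*

$$
R_n^\pi(\mathcal A,\theta)\ge\min(n/10,\ 17\,cT).
$$

*In particular, $R_n^\pi(\mathcal A,\theta)\ge cT$ whenever $cT\le n/10$, and $R_n^\pi(\mathcal A,\theta)\ge17\,cT$ whenever $T\le C_0n/3$.*

*Proof.* For $X\in\mathcal H$ we have $Q(-X)=Q(X)\le1$, so $C_0\le\langle-X,\theta_0\rangle\le R(\theta_0)\le1$. Thus $B\ge\min(n,C_0^{1/3}T)$. Moreover,

$$
c\le\tfrac13\,C_0^{1/3}(e^{-4}/8)^{2/3}\le C_0^{1/3}/170,
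$$

which proves the first bound. If $T\le C_0n/3$, then $17\,cT\le T/10\le n/10$. $\square$

**Remark (the range proved in [9]).** The proof in [9] requires $27s^2q\le C_0^3n$ when the first term of $T$ is the smaller one, and $9s^2p\le C_0^2n$ otherwise. In both cases this says exactly that $T\le C_0n/3$. Corollary 3.4 therefore contains everything that proof establishes.

**Remark (a cap of order $n$ is necessary).** When $Q(X)\le1$ and $R(\theta)\le1$, mean rewards lie in $[-1,1]$, so the regret is at most $2n$. Take

$$
\mathbb V=\mathbb R^s,\quad \mathcal U=\{\pm e_j\}_{j=1}^s,\quad \theta_0=-e_1,\quad \mathcal H=\{e_1\},\quad \mathcal G_i=\{e_{i+1}\}.
$$

For $s=10^6$, Assumption 3.2 holds with $k=C_0=p=q=1$. At $n=1$ we get $cT=10^4e^{-4}/24>7$. Hence the bound $cT$ cannot hold at all horizons.

## 4 Applications

We now specialize Theorem 3.3 to the three structures treated in [9]. We use the groups chosen there and a variant of the cyclic action set used there for low-rank matrices.

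Let $\mathbb V=\mathbb R^{d_1\times d_2}$ with the trace inner product. Write $e_{j,l}$ for the matrix with a single $1$ in position $(j,l)$, reading $l$ modulo $d_2$. As in [4, 9], we measure the quality of exploration by the following quantity.

**Definition 4.1.** Let $C_{\min}(\mathcal A):=\max_\mu\min_{\|\beta\|=1}\mathbb E_{X\sim\mu}[\langle X,\beta\rangle^2]$, where $\mu$ ranges over distributions on $\mathcal A$.

Throughout this section, $s\ge6$ divides $d_1$, and $0<\kappa\le\frac14$. Set

$$
\theta_0:=-e_{1,1},\qquad\mathcal H:=\Big\{\tfrac12e_{1,1}+\kappa\sum_{j=1}^{d_1}z_j\,e_{j,j+g}\;\Big|\;z\in\{\pm1\}^{d_1},\ g\in[d_2]\Big\},
$$

so that we may take $k=1$ and $C_0=\frac14$. In each setting below, $\{e_{j,j+g}\}_{j=1}^{d_1}$ is a support. Lemma 3.1 then gives $Q\le\frac12+\kappa\le1$ on $\mathcal H$, and $R(\theta_0)\le1$. Uniform $z$ and $g$ give $\mathbb E[\langle X,\beta\rangle^2]=\frac14\beta_{1,1}^2+\kappa^2\|\beta\|^2/d_2$. Since $\mathcal A\supseteq\mathcal H$, we have $C_{\min}(\mathcal A)\ge\kappa^2/d_2$.

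Split the rows into consecutive blocks $I_0,\dots,I_{s-1}$ of equal size. The groups $\mathcal G_1,\dots,\mathcal G_{s-1}$ will have equal size, and $\mathcal G_i$ will consist of matrices $e_{j,l}$ with $j\in I_i$. In those rows, an action of $\mathcal H$ has $d_1/s$ non-zero entries, all of magnitude $\kappa$. Item 3 of Assumption 3.2 therefore holds with

$$
p=|\mathcal G_i|,\qquad q=\frac{sp}{\kappa^2d_1}. \tag{5}
$$

The constant $1/16$ below comes from $10\cdot4^{1/3}<16$.

### 4.1 Entry-sparse vector bandits

**Corollary 4.1.** *Let $d_1=d$ and $d_2=1$. There is an action set $\mathcal A\subseteq[-1,1]^d$ such that, for every $n$ and $\pi$, some $\theta$ with $\|\theta\|_1\le1$ and at most $s$ non-zero entries satisfies*

$$
R_n^\pi(\mathcal A,\theta)\ge\tfrac1{16}\min\left(n,\ C_{\min}^{-1/3}(\mathcal A)\,s^{2/3}n^{2/3},\ \sqrt{dsn}\right).
$$

*Proof.* Let $\mathcal U$ consist of the signed coordinate vectors, so $Q=\|\cdot\|_\infty$ and $R=\|\cdot\|_1$. Distinct coordinate vectors form a support. With $\mathcal G_i=\{e_{j,1}:j\in I_i\}$, equation (5) gives $p=d/s$ and $q=\kappa^{-2}\ge1/C_{\min}(\mathcal A)$. Apply Theorem 3.3. $\square$

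### 4.2 Group-sparse matrix bandits

Write $\|\cdot\|_{\infty,2}$ and $\|\cdot\|_{1,2}$ for the maximum and the sum of the Euclidean row norms.

**Corollary 4.2.** *There is an action set $\mathcal A$ in the unit ball of $\|\cdot\|_{\infty,2}$ such that, for every $n$ and $\pi$, some $\theta$ with $\|\theta\|_{1,2}\le1$ and at most $s$ non-zero rows satisfies*

$$
R_n^\pi(\mathcal A,\theta)\ge\tfrac1{16}\min\left(n,\ C_{\min}^{-1/3}(\mathcal A)\,s^{2/3}n^{2/3},\ \sqrt{d_1d_2sn}\right).
$$

*Proof.* Let $\mathcal U$ consist of the unit-length matrices with one non-zero row, so $Q=\|\cdot\|_{\infty,2}$ and $R=\|\cdot\|_{1,2}$. Units in distinct rows form a support. With $\mathcal G_i=\{e_{j,l}:j\in I_i,\ l\in[d_2]\}$, equation (5) gives $p=d_1d_2/s$ and $q=d_2/\kappa^2\ge1/C_{\min}(\mathcal A)$. Apply Theorem 3.3. $\square$

### 4.3 Low-rank matrix bandits

**Corollary 4.3.** *Suppose that $s$ also divides $d_2$. There is an action set $\mathcal A$ in the unit ball of the operator norm such that, for every $n$ and $\pi$, some $\theta$ of nuclear norm at most $1$ and rank at most $s$ satisfies*

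$$
R_n^\pi(\mathcal A,\theta)\ge\tfrac1{16}\min\left(n,\ C_{\min}^{-1/3}(\mathcal A)\,s^{1/3}n^{2/3},\ \sqrt{d_1d_2n}\right).
$$

*Proof.* Transposing if necessary, assume $d_1\le d_2$. Let $\mathcal U=\{uv^\top:\|u\|=\|v\|=1\}$, so $Q$ is the operator norm and $R$ is the nuclear norm. Matrices $e_{j,l}$ in distinct rows and distinct columns form a support, because $\sum|u_jv_l|\le1$ by the Cauchy–Schwarz inequality.

Split the columns into consecutive blocks $J_0,\dots,J_{s-1}$ of equal size, and let $\mathcal G_i=\{e_{j,l}:j\in I_i,\ l\in J_i\}$. Equation (5) gives $p=d_1d_2/s^2$ and $q=d_2/(s\kappa^2)\ge1/(s\,C_{\min}(\mathcal A))$. Apply Theorem 3.3. $\square$

## 5 Future Work

Gaussian noise enters the proof only through (2), so it is natural to ask which other reward laws admit an equally short argument. For low-rank matrices, the hard parameters occupy only the diagonal blocks. A sign-symmetric prior that also uses the other blocks might improve the dependence on the rank.
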